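# Near-Optimal Non-Convex Optimization on Every Communication Schedule with Identical or Freshly Sampled Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic non-convex optimization when the oracle calls are arranged in an arbitrary dependency graph, with no limit on message size. The clients are either identical, or are drawn afresh from a population and receive no messages once they start working. We show that one combinatorial quantity, the *effective depth*, determines the dimension-free min-max rate of every graph with $N$ calls, up to a factor $O(\log^3 N)$ in each direction. The lower bound holds for all randomized algorithms. The upper bound is attained by a single variance-reduced method that does not know the graph. For heterogeneous clients, it requires that the first-order heterogeneity bound hold for every client, or that the target accuracy lie below that bound. Up to logarithmic factors and under the same proviso, this closes the gaps left by Patel, Wang, Woodworth, Bullins and Srebro for intermittent communication, and proves their conjecture on partial participation.

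## 1 Introduction

Our goal is to find an approximate stationary point of the objective

$$F(x):=\mathbb E_{m\sim\mathcal P}[F_m(x)],\qquad x\in\mathbb R^d, \tag{1.1}$$

where each client $m$ has a stochastic oracle for a smooth non-convex function $F_m$. Patel et al. [1] studied this problem under *intermittent communication* (IC): in each of $R$ rounds, $M$ clients make $K$ oracle calls each. Their method CE-LSGD combines local updates with variance reduction [2, 3, 4, 5]. They left three gaps:

1. With stochastic oracles, their bounds differ by a factor $\sqrt K$ in the optimization term.
2. With exact oracles and partial participation, they conjectured that their method is optimal.
3. With both sources of noise, several further terms do not match.

IC is only one way of organizing a computation. Real systems have delays, stragglers, relays and cohorts of varying size. The oracle graphs of Woodworth et al. [6] describe all of these, but the general lower bounds of [6] use only the depth and size of the graph. Sharper results treat particular families. Without variance reduction, these include IC with identical clients [7, 8] and asynchronous workers [9, 10]. With variance reduction, recent work covers workers of unequal speed [11] and delayed feedback [12]. What feature of a communication schedule determines its rate? And can one algorithm attain that rate on all schedules?

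| Result | Rate for $\mathbb E\lVert\nabla F(\hat x)\rVert^2$ |
|---|---|
| **Identical clients** | |
| CE-LSGD [1] | $\frac{\Delta L}{\sqrt K R}+\Sigma$ |
| Lower bound [1] | $\frac{\Delta L}{KR}+\Sigma$ |
| **Min-max rate** (Corollary 3.3) | $\frac{\Delta L}{\sqrt K R}+\Sigma$ |
| **Partial participation** | |
| CE-LSGD [1] | $\frac{\Delta\tau}{R}+\frac{\Delta L}{\sqrt KR}+\Sigma+\frac{\zeta^2}{MR}+\big(\frac{\zeta\Delta\tau}{MR}\big)^{2/3}+\big(\frac{\Delta(\sigma\tau+\zeta L)}{M\sqrt KR}\big)^{2/3}$ |
| Lower bound [1]† | $\frac{\min\{\Delta\tau,\zeta^2\}}{R}+\frac{\Delta L}{KR}+\Sigma+\frac{\zeta^2}{MR}+\big(\frac{\zeta\Delta L}{MKR}\big)^{2/3}$ |
| **Min-max rate** (Corollary 3.3) | $\frac{\Delta\tau}{R}+\frac{\Delta L}{\sqrt KR}+\Sigma+\frac{\zeta^2}{MR}+\big(\frac{\zeta\Delta\tau}{MR}\big)^{2/3}$ |

*Table 1: Our characterization specialized to IC, with $\Sigma=\frac{\sigma^2}{MKR}+(\frac{\sigma\Delta L}{MKR})^{2/3}$. The table assumes $R\ge2$, $\Delta L/R\le\sigma^2/\sqrt K$, $\Delta\tau/R\le\zeta^2$, and rates below $\Delta L$. Our rows hide $\log^3(MKR)$ factors, and their upper bounds need the condition in Theorem 3.1. †Stated in [1] for the union of the two heterogeneity classes. The other rows concern their intersection.*

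We answer both questions up to logarithmic factors. Our contributions are the following.

- **A rate for every schedule.** We define the effective depth of a schedule and show that it acts as the number of exact gradient steps the schedule can support. The lower bound holds in high dimension for all randomized algorithms, even when every sample function is smooth.
- **One algorithm for every schedule.** Our method uses two points per oracle call. Each call is chosen from its own past, with no knowledge of the rest of the graph.
- **The gaps in [1].** The factor $\sqrt K$ is necessary, the conjecture on partial participation holds, and the mixed terms in the rate of CE-LSGD can be removed (Table 1).
- **Networks.** For identical clients we give the optimal running time under arbitrary worker speeds and symmetric latencies. With variance reduction and at high accuracy, a path of equal machines is as fast as a complete graph. Without it, the path can be polynomially slower.

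**Notation.** We write $\lesssim,\gtrsim,\approx$ for relations up to numerical constants. The letters $c,C$ denote positive numerical constants. For an integer $t\ge1$, $2^{\nu(t)}$ is the largest power of two dividing $t$.

## 2 Our Setting and the Effective Depth

Fix $L,\Delta>0$, $\ \sigma,\zeta\ge0$, $\ \tau\in[0,2L]$ and $\bar L\in[L,\infty]$.

**Definition 1 (Problem class).** *Each $F_m$ is twice differentiable and $L$-smooth, $\nabla F=\mathbb E_m\nabla F_m$, and $F(0)-\inf F\le\Delta$. For all $x$ and $m$,*

$$\mathbb E_{m'\sim\mathcal P}\|\nabla F_{m'}(x)-\nabla F(x)\|^2\le\zeta^2,\qquad\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau .$$

*A call to the oracle of client $m$ draws a fresh seed $z$. At up to $n\ge2$ chosen points, it returns unbiased values and unbiased gradients $g_m(\cdot\,;z)$, where*

$$\mathbb E_z\|g_m(x;z)-\nabla F_m(x)\|^2\le\sigma^2,\qquad\mathbb E_z\|g_m(x;z)-g_m(y;z)\|^2\le\bar L^2\|x-y\|^2 .$$

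*The problem is* uniformly heterogeneous *if $\|\nabla F_m(x)-\nabla F(x)\|\le\zeta$ for all $m$ and $x$.*

The case $\bar L=L$ is the one analyzed in [1], whose proofs use this second-moment form of oracle smoothness. The case $\bar L=\infty$ assumes only bounded variance. Identical clients correspond to $\tau=\zeta=0$.

**Definition 2 (Schedule).** *A schedule $\mathcal G$ is a strict partial order $\prec$ on a set $V$ of $N$ nodes, together with a partition of $V$ into* sessions. *A node outside a session $S$ that precedes one node of $S$ must precede all of $S$.*

Each session is served by an independent client drawn from $\mathcal P$, and each of its nodes makes one call to that client's oracle. The points queried at $v$ may depend on shared randomness and on the answers at nodes $u\prec v$. The output $\hat x$ may depend on the shared randomness and on all answers. The schedule is fixed independently of all randomness.

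The condition on sessions says that a client receives no outside information after it starts. For identical clients we may take sessions to be singletons, which gives every oracle graph of [6].

To compare gradients at two points within distance $r$, the relevant noise levels are

$$\sigma_r=\min\{\sigma,\bar Lr\},\qquad\zeta_r=\min\{\zeta,\tau r\}.$$

To estimate a single gradient, they are $\sigma_\infty=\sigma$ and $\zeta_\infty=\zeta$. The *information* of a set $A\subseteq V$ at scale $r$ is the sum of the inverse variances of its sessions:

$$I_r(A)=\sum_{S:\,S\cap A\ne\emptyset}\Big(\zeta_r^2+\frac{\sigma_r^2}{|S\cap A|}\Big)^{-1},\qquad 1/0=\infty .$$

The *diamond* $(u,v]=\{w:u\prec w\preceq v\}$ consists of the calls that can hear from $u$ and report to $v$. We also write ${\downarrow}v=\{w:w\preceq v\}$.

**Definition 3 (Effective depth).** *A chain $v_1\prec\dots\prec v_T$ is $\epsilon$-admissible if*

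$$I_\infty({\downarrow}v_1)\ge\frac1\epsilon\qquad\text{and}\qquad I_{(j-i)\sqrt\epsilon/L}\big((v_i,v_j]\big)\ge\frac1\epsilon\quad\text{for all }i<j .$$

*The effective depth $D(\epsilon)$ is the largest number of nodes in such a chain, or $0$ if there is none. We set*

$$\epsilon_{\mathcal G}=\min\Big\{\Delta L,\ \inf\{\epsilon>0:D(\epsilon)\ge\Delta L/\epsilon\}\Big\},\qquad\Lambda=\lceil\log_2(N+1)\rceil .$$

Gradient descent takes about $\Delta L/\epsilon$ steps of length $\sqrt\epsilon/L$. Admissibility asks that every stretch of steps enclose enough calls to estimate how the gradient changes along it. For identical clients and $\bar L=L$, the condition on diamonds is

$$|(v_i,v_j]|\ \ge\ \min\{(j-i)^2,\ \sigma^2/\epsilon\}.$$

**Example 2.1.** All scales must be served along the same chain. Take identical clients, $\bar L=L$ and $\sigma/\sqrt\epsilon=s=2^J\ge2$. Call a graph layered if each layer precedes all later layers.

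- Let $\mathcal G_1$ have $s^2$ layers, where layer $t$ has width $\min\{4^{\nu(t)},s^2\}$.
- Let $\mathcal G_2$ be the disjoint union, over $0\le j\le J$, of graphs with $s^2/2^j$ layers of width $4^j$.

Both have depth $s^2$ and size about $s^3$. For each $j$, both contain $s^2/2^j$ successive batches of size $4^j$. Yet $D(\epsilon)\approx s^2$ for $\mathcal G_1$, while $D(\epsilon)\lesssim s^{3/2}$ for $\mathcal G_2$ (Appendix A).

## 3 Our Algorithm and Its Min-max Optimality

The method has two parts. The first is a nested variance-reduced iteration in the style of SNVRG [13], with normalized steps as in SPIDER [3]. Write $t^-=t-2^{\nu(t)}$. Starting from $x_0=0$, set

$$\hat g_0=\hat d_0,\qquad \hat g_t=\hat g_{t^-}+\hat d_t\quad(t\ge1),\qquad x_{t+1}=x_t-\eta\,\hat g_t/\|\hat g_t\|, \tag{3.1}$$

with no move if $\hat g_t=0$. Here $\hat d_0$ estimates $\nabla F(0)$, and $\hat d_t$ estimates $\nabla F(x_t)-\nabla F(x_{t^-})$. The corresponding scales are $r_0=\infty$ and $r_t=2^{\nu(t)}\eta$.

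The second part decides which run of (3.1) each node works on. Different parts of the graph may extend a run differently, and non-convex iterates cannot safely be averaged. A *record of height $t$* is a list $(\hat d_0,\dots,\hat d_{t-1})$, labelled by the node that created it. It determines $x_0,\dots,x_t$. Each node follows the tallest record it knows and breaks ties by random priorities, a device borrowed from randomized consensus [14].

> **Algorithm 1** Nested variance reduction by following the tallest record
>
> **Input:** the parameters of Definition 1 and a target $\epsilon$. If $\epsilon\ge2\Delta L$, output $0$.
>
> Let $T=2^J$ be the least power of two with $T\ge32\Delta L/\epsilon$. Set $\eta=\sqrt\epsilon/(4L)$ and $B=1024(J+1)^2/\epsilon$. All nodes know the empty record.
>
> **At node $v$:**
> 1. Consider the empty record and those created at nodes $u\prec v$. Among those of greatest height $t$, *follow* the one of highest priority. If $t=T$, do nothing more.
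> 2. Call the oracle to obtain $d_v=g_m(x_t;z_v)-g_m(x_{t^-};z_v)$, or $d_v=g_m(0;z_v)$ if $t=0$.
> 3. Let $A$ be the set of nodes $w\preceq v$ that follow this record. If $t\ge1$ and $\zeta_{r_t}^2\ge\epsilon$, delete from $A$ the session that created the record.
> 4. If $I_{r_t}(A)\ge B$, let $\hat d_t$ be the weighted average of $(d_w)_{w\in A}$. A node in session $S$ has weight proportional to $(|S\cap A|\zeta_{r_t}^2+\sigma_{r_t}^2)^{-1}$, with equal weights if both noise levels vanish. Append $\hat d_t$ to create a record of height $t+1$, and give it an independent uniform priority in $[0,1]$.
>
> **Output:** If no record has height $T$, output $0$. Otherwise take the one of highest priority. Output a uniformly random $x_t$ among the $T/2$ indices $t<T$ with smallest $\|\hat g_t\|$.

**Theorem 3.1 (Upper bound).** *Let $\mathcal G$ be any schedule and let $\epsilon>1100\,\Lambda^3\epsilon_{\mathcal G}$. Consider a problem as in Definition 1, and suppose that it is uniformly heterogeneous or that $\epsilon\le\zeta^2$. Then Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$.*

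The proof is in Appendix C. Knowing the schedule, or querying more points per seed, does not help by more than logarithmic factors.

**Theorem 3.2 (Lower bound).** *Let $\mathcal G$ be any schedule and let $d\ge C(\Delta L/\epsilon_{\mathcal G})\Lambda\log(2nN)$. For every randomized algorithm on $\mathcal G$ with $n$ points per call, there is a uniformly heterogeneous problem on $\mathbb R^d$ as in Definition 1 such that*

$$\mathbb E\|\nabla F(\hat x)\|^2\ \gtrsim\ \epsilon_{\mathcal G}/\Lambda^3 .$$

*In this problem, both oracle bounds of Definition 1 hold for every seed.*

Thus, over uniformly heterogeneous problems, the dimension-free min-max rate of every schedule lies between $c\epsilon_{\mathcal G}/\Lambda^3$ and $C\Lambda^3\epsilon_{\mathcal G}$. This includes identical clients. The same holds over the whole class of Definition 1 whenever $\zeta^2>1100\Lambda^3\epsilon_{\mathcal G}$.

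The hard instance (Appendix B) is a chain of hidden directions, as in [15, 16]. Every client and every seed carries a weak signal about each direction. Hiding of this dense kind was used for individually smooth finite sums in [17]. Our proof has two further ingredients. First, the links have many different lengths, interleaved according to $\nu(t)$, and longer links conceal more noise. Second, an algorithm may pool calls that learned the previous direction from unrelated sources. We show that passing $\Lambda+1$ equal links in this way still requires a single informative diamond.

### 3.1 Intermittent Communication and Partial Participation

The IC schedule has $R$ rounds. Each consists of $M$ parallel sessions, and each session is a chain of $K$ calls. Every round precedes all later rounds.

**Corollary 3.3.** *For the IC schedule with $R\ge2$ and $\bar L=L$, we have $\epsilon_{\mathcal G}\approx\min\{\Delta L,E\}$, where*

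$$\begin{aligned}E={}&\frac{\Delta L}{KR}+\min\Big\{\frac{\Delta L}{\sqrt KR},\Big(\frac{\sigma\Delta L}{KR}\Big)^{2/3}\Big\}+\frac{\sigma^2}{MKR}+\Big(\frac{\sigma\Delta L}{MKR}\Big)^{2/3}\\&+\frac{\zeta^2}{MR}+\min\Big\{\zeta^2,\ \frac{\Delta\tau}R+\Big(\frac{\zeta\Delta\tau}{MR}\Big)^{2/3}\Big\}.\end{aligned}$$

This addresses the three gaps in [1], up to factors $\log^3(MKR)$ and for rates below the trivial level $\Delta L$.

First, Theorem 3.1(a) of [1] assumes $\Delta L/R\lesssim\sigma^2/\sqrt{MK}$. Throughout that range, the term $\Delta L/(\sqrt KR)$ is necessary even for identical clients, and hence under full participation. Together with the $\Delta\tau/R$ lower bound of [1], this shows that CE-LSGD is optimal among zero-respecting methods in that setting.

Second, take $\sigma=0$ and $\Delta\tau/R\lesssim\zeta^2/\sqrt M$, as in Theorem 3.3(b) of [1]. Then $E$ is the rate of their exact-oracle method CE-LGD, as they conjectured.

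Third, the mixed terms involving $\sigma\tau$ and $\zeta L$ do not appear in $E$. Algorithm 1 avoids them by treating client noise and sample noise at their own length scales.

### 3.2 The Perspective of Wall-Clock Time

Take identical clients. Worker $m$ makes calls back to back from time $0$, each taking time $h_m>0$. A message from $m$ to $m'$ takes time $\lambda(m,m')$, where $\lambda$ is a pseudometric. One call precedes another if its answer can arrive by the time the other starts. The schedule with horizon $H$ consists of the calls that finish by time $H$. Define

$$\mathrm{vol}_m(t)=\sum_{m':\,\lambda(m,m')\le t}\lfloor t/h_{m'}\rfloor,\qquad t_m(b)=\min\{t:\mathrm{vol}_m(t)\ge b\}.$$

Thus $t_m(b)$ is roughly the time worker $m$ needs to collect a batch of size $b$.

**Corollary 3.4.** *Suppose $1\le\sigma/\sqrt\epsilon\le\Delta L/(6\epsilon)$. The least horizon at which $D(\epsilon)\ge\Delta L/\epsilon$ is*

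$$H(\epsilon)\approx\frac{\Delta L}\epsilon\,\vartheta,\qquad\vartheta=\min_m\ \max_{\ell=1,2,\dots}\ \frac{t_m\big(\min\{\sigma^2/\epsilon,\ (\bar L\ell/L)^2\}\big)}\ell .$$

*In particular, let $\bar L=L$, let $h_m=1/K$ for an integer $K$, and let $\lambda$ be the hop distance in any connected network of $M$ workers. Then*

$$H(\epsilon)\approx\min\Big\{\frac{\Delta L}{\sqrt K\epsilon},\frac{\sigma\Delta L}{K\epsilon^{3/2}}\Big\}+\frac{\sigma\Delta L}{MK\epsilon^{3/2}} .$$

The last expression does not depend on the topology. For $\bar L=\infty$ we instead get $\vartheta=\min_mt_m(\sigma^2/\epsilon)$, a single-batch formula of the kind found in [9, 10]. When $K=1$ and $M\ge\sigma^2/\epsilon$, that quantity is of order $1$ on the complete graph and of order $\sigma/\sqrt\epsilon$ on the path.

## 4 Discussion and Open Problems

Up to logarithmic factors, finding the min-max rate of a schedule reduces to finding its longest admissible chain. We have not optimized the logarithms, and we do not know a quantity that gives the rate of every graph up to constants.

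Our characterization does not cover heterogeneous clients that return after receiving new information. Theorem 3.2 remains valid for them, because its proof does not use the condition on sessions. Theorem 3.1 does use it, since a returning client is correlated with the iterates. We also leave open the regime $\epsilon>\zeta^2$ without uniform heterogeneity, and the effect of limited bandwidth.

## A Basic Properties of the Effective Depth

**(P1)** $I_r(A)$ is nondecreasing in $A$. For finite $r,r'>0$,
$$I_{r'}(A)\ge\min\{1,(r/r')^2\}\,I_r(A).$$
This holds because $\sigma_r,\zeta_r$ are nondecreasing in $r$, while $\sigma_r/r,\zeta_r/r$ are nonincreasing.

**(P2)** If a random set $A'\subseteq A$ contains each element of $A$ with probability at least $1/2$, then some outcome has $I_r(A')\ge I_r(A)/2$.

This is clear if $\sigma_r=\zeta_r=0$. Otherwise, put $a_w=(|S\cap A|\zeta_r^2+\sigma_r^2)^{-1}$ for $w\in S\cap A$. Then $I_r(A)=\sum_{w\in A}a_w$ and $I_r(A')\ge\sum_{w\in A'}a_w$. Take expectations.

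**(P3)** By (P1), $D$ is nondecreasing, and clearly $D\le N$. Hence $\Delta L/N\le\epsilon_{\mathcal G}\le\Delta L$. Moreover, $D(\epsilon)<\Delta L/\epsilon$ for $\epsilon<\epsilon_{\mathcal G}$, and $D(\epsilon)\ge\Delta L/\epsilon$ for $\epsilon_{\mathcal G}<\epsilon\le\Delta L$.

**(P4)** If $I_r(A)\ge1/\epsilon$, then $A$ has at least $\sigma_r^2/\epsilon$ nodes and meets at least $\zeta_r^2/\epsilon$ sessions. Consequently, with $s=\sigma/\sqrt\epsilon$, every $\epsilon$-admissible chain satisfies
$$|(v_i,v_{i+\ell}]|\ge\ell\min\{\ell,s\}/4 .$$
For $s<1$, the chain itself supplies these nodes. For $s\ge1$, cut the stretch into blocks of $b=\min\{\ell,\lceil s\rceil\}\le2\min\{\ell,s\}$ steps. There are at least $\ell/(2b)$ blocks. Their diamonds are disjoint, and each has at least $\min\{\ell,s\}^2$ nodes.

*Verification of Example 2.1.* In $\mathcal G_1$, pick a node from every fourth layer after layer $s$. Layer $s$ supplies the initial information. Any $\ell$ steps enclose at least $2\ell$ consecutive complete layers, one of which has $2^{\nu(t)}\ge\ell$. So the chain is admissible. In component $j$ of $\mathcal G_2$, an admissible chain has at most $s^2/2^j$ nodes, and also at most $1+4s2^j$ by (P4). The smaller bound is $O(s^{3/2})$. ∎

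## B Proof of the Lower Bound

Put $\epsilon=\epsilon_{\mathcal G}/2$, so that $2\le\Delta L/\epsilon\le2N$. Let $T=2^J$ be the least power of two with $T\ge\Delta L/\epsilon$, and let $k=\Lambda+1$. Then $J,k\le2\Lambda$. By (P3), there is no $\epsilon$-admissible chain with $T$ nodes.

### B.1 Links and levels

We build a list of *links* $0,1,\dots,Q$. Link $0$ comes first and is followed by phases $t=1,\dots,T-1$. Phase $t$ consists of $k$ links of class $0$, then $k$ of class $1$, and so on up to class $\nu(t)$. A final link $Q$ of class $0$ ends the list. A link $i$ of class $j$ has scale $s_i=2^{j+1}\sqrt\epsilon/L$, and we set $s_0=\infty$.

Add a node $\top$ above all of $V$ to represent the output. Define

$$U_0=V\cup\{\top\},\qquad U_{i+1}=\Big\{v:\ I_{s_i}\big(\{w\in U_i:w\prec v\}\big)\ge2/\epsilon\Big\}.$$

These sets are upward closed, and $U_{i+1}\subseteq U_i$. Informally, $U_i$ contains the nodes that may have passed all links before $i$.

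**Lemma 1.** $\top\notin U_{Q+1}$.

*Proof.* We first prove the following claim. If links $i,\dots,i+k-1$ have the same scale $s$ and $v\in U_{i+k}\cap V$, then some $u\in U_i$ has $u\prec v$ and $I_s((u,v])\ge1/\epsilon$.

Let $\phi(w)=|\{u\in U_i:u\prec w\}|$, and start from $w_k=v$. Given $w_l\in U_{i+l}$ with $l\ge2$, let
$$A=\{w\in U_{i+l-1}:w\prec w_l\},\qquad\text{so that } I_s(A)\ge2/\epsilon .$$
If some $w\in A$ has $\phi(w)<\phi(w_l)/2$, take it as $w_{l-1}$. This cannot continue down to $w_1$: we would have $\phi(w_1)<N/2^\Lambda<1$, although $w_1\in U_{i+1}$.

So at some stage, every $w\in A$ has $\phi(w)\ge\phi(w_l)/2$. Choose $u$ uniformly among the predecessors of $w_l$ in $U_i$. Each $w\in A$ lies in $(u,v]$ with probability at least $1/2$, and (P2) proves the claim.

Now suppose $\top\in U_{Q+1}$. Then there is a node $v_{T-1}\in U_Q\cap V$. Apply the claim to the last $k$ links of each phase, from the last phase to the first. We obtain a chain $v_0\prec\dots\prec v_{T-1}$ with $v_0\in U_1$ and

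$$I_{2^{\nu(t)+1}\sqrt\epsilon/L}\big((v_{t-1},v_t]\big)\ge1/\epsilon\qquad(1\le t<T).$$

Any $\ell$ consecutive positive integers include some $t$ with $2^{\nu(t)+1}>\ell$. By (P1), all the diamond conditions of Definition 3 hold. The initial condition follows from $v_0\in U_1$. The chain is therefore admissible, a contradiction. ∎

### B.2 The hard problem

Let $C_0$ be a large numerical constant, and set

$$\gamma^2=\frac{\epsilon}{C_0^2\Lambda^3},\qquad r_0=\frac{C_0\Lambda\gamma}L,\qquad r_i=2^jr_0\ \text{ for a link $i$ of class $j$}.$$

The ordering of the links gives $r_i\le2r_{i-1}$. Since $\sum_{t=1}^{T-1}2^{\nu(t)}=JT/2$,

$$\sum_ir_i=r_0\big(2+k(JT-T+1)\big)\le kJT\,r_0. \tag{B.1}$$

Write $x=(x_0,\dots,x_Q)$ with blocks in $\mathbb R^q$. Any further coordinates are ignored. Fix vectors $\theta_0,\dots,\theta_Q\in\mathbb R^q$ with norms in $[0.9,1.1]$.

Let $\Psi$ be the square of a smooth nondecreasing function that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Then $0\le\Psi'\lesssim\sqrt\Psi$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. Its norm is below $1$, and its first two derivatives are bounded independently of $q$. Put

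$$y_i=x_i/r_i,\qquad p_i=\langle\theta_i,\rho(y_i)\rangle,\qquad\psi_i=\Psi(p_{i-1}),\qquad\chi_i=\prod_{l}(1-\psi_l),$$

where the product runs over the links $l>i$ of the same class as $i$. For $\xi=(\xi_0,\dots,\xi_Q)$, define

$$f(x;\xi)=\gamma\sum_{i=0}^Q\frac{r_i}2\|y_i\|^2-\gamma r_0\langle\theta_0+\xi_0,y_0\rangle-\gamma\sum_{i=1}^Qr_i\psi_i\Big(2+\langle\theta_i+\chi_i\xi_i,\rho(y_i)\rangle\Big). \tag{B.2}$$

A client is a list of independent $\mathcal N(0,I_q/q)$ vectors $(X_0,\dots,X_Q)$, each replaced by $0$ if its norm exceeds $2$. A seed is an independent list $(X_i')$ with the same law. Let

$$\alpha_i=32\,\zeta_{s_i}/\sqrt\epsilon,\qquad\beta_i=32\,\sigma_{s_i}/\sqrt\epsilon .$$

The client's objective is (B.2) with $\xi_i=\alpha_iX_i$. Its oracle returns values and gradients of (B.2) with $\xi_i=\alpha_iX_i+\beta_iX'_i$. Since $f$ is affine in $\xi$ and the noise is symmetric, the oracle is unbiased and $F=f(\cdot\,;0)$.

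**Lemma 2.** *For $C_0$ large enough, this is a uniformly heterogeneous problem as in Definition 1, and both oracle bounds hold for every seed.*

*Proof.* We have $F(0)=0$. By (B.1) and $T\le2\Delta L/\epsilon$,
$$-\inf F\le4\gamma\sum_ir_i\le32\Delta/C_0 .$$
Each term of $F$ with index $i$ involves at most the blocks $i-1$ and $i$. Its Hessian has norm $O(\gamma/r_i)$, because $r_{i-1}\ge r_i/2$. Hence $\|\nabla^2F\|\lesssim\gamma/r_0\le L/C_0$.

To bound the noise, fix a class with common width $r$, and let all indices range over that class. Suppose $\|\xi_i\|\le1$ and put
$$b_i=\langle\xi_i,\rho(y_i)\rangle,\qquad W=\sum_i\psi_i\chi_ib_i .$$
We claim that

$$\|\nabla W\|\lesssim1/r,\qquad\|\nabla^2W\|\lesssim1/r^2. \tag{B.3}$$

For $i<l$, let $\chi_{il}$ be the product $\chi_i$ with the factor $1-\psi_l$ omitted. Consider independent trials with success probabilities $\psi_i$. Then $\psi_i\chi_i$ is the probability that the last success is $i$, and $\psi_i\psi_l\chi_{il}$ is the probability that the last two successes are $i$ and $l$. Therefore

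$$\sum_i\psi_i\chi_i\le1,\qquad\sum_{i<l}\psi_i\psi_l\chi_{il}\le1. \tag{B.4}$$

Regard $W$ as a polynomial in the $\psi_i$ and $b_i$. It is linear in $b$ and affine in each $\psi_i$, with
$$\partial_{b_i}W=\psi_i\chi_i,\qquad\partial_{\psi_i}W=\chi_i(b_i-W_{<i}).$$
Here $W_{<i}\in[-1,1]$ is the same polynomial formed from the links before $i$. The only nonzero second derivatives are
$$\partial_{b_i}\partial_{\psi_i}W=\chi_i,\qquad \partial_{b_i}\partial_{\psi_l}W=-\psi_i\chi_{il},\qquad \partial_{\psi_i}\partial_{\psi_l}W=-\chi_{il}(b_i-W_{<i})\qquad(i<l).$$

Differentiate along a unit direction $\dot x$, and put $\delta_i=(\|\dot x_{i-1}\|+\|\dot x_i\|)/r$. Then $\sum_i\delta_i^2\le4/r^2$, and
$$|\dot b_i|\lesssim\delta_i,\qquad|\dot\psi_i|\lesssim\sqrt{\psi_i}\,\delta_i,\qquad|\ddot b_i|+|\ddot\psi_i|\lesssim\delta_i^2 .$$
The chain rule gives
$$|\dot W|\lesssim\sum_i\sqrt{\psi_i}\,\chi_i\delta_i,\qquad|\ddot W|\lesssim\sum_i\delta_i^2+\sum_{i<l}\sqrt{\psi_i\psi_l}\,\chi_{il}\,\delta_i\delta_l .$$
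Cauchy–Schwarz and (B.4) now yield (B.3).

In class $j$ we have $\alpha_i\lesssim\min\{\zeta/\sqrt\epsilon,\ 2^j\tau/L\}$. By (B.3), this class contributes to $F_m-F$ a function with gradient and Hessian norms of order at most
$$\gamma\alpha_i\lesssim\frac{\zeta}{C_0\Lambda}\qquad\text{and}\qquad\frac{\gamma\alpha_i}{r_i}\lesssim\frac{\tau}{C_0\Lambda}.$$
Link $0$ contributes a linear function with the same gradient bound. There are $J\le2\Lambda$ classes, so
$$\|\nabla(F_m-F)\|\lesssim\zeta/C_0,\qquad\|\nabla^2(F_m-F)\|\lesssim\tau/C_0 .$$
The same argument bounds the gradient and Hessian of the seed noise by $O(\sigma/C_0)$ and $O(\bar L/C_0)$. Since $\tau\le2L\le2\bar L$, a large $C_0$ meets every requirement. ∎

**Lemma 3.** *If $p_Q(x)<1/4$, then $\|\nabla F(x)\|\ge\gamma/7$.*

*Proof.* Let $i$ be the first index with $p_i<1/4$, so that $\psi_i=1$ if $i\ge1$. Drop the subscript $i$, and write $\omega=\sqrt{1+\|y\|^2}$ and $\rho=y/\omega$. The $i$th block of $\nabla F/\gamma$ is

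$$G=y-e\,\theta-\frac\mu\omega(\theta-p\rho),\qquad e=\mathbf 1\{i=0\},\qquad\mu\ge1-e .$$

Indeed, link $i+1$, if present, adds the nonnegative amount $(r_{i+1}/r_i)\Psi'(p)(2+p_{i+1})$ to $\mu$.

Suppose first that $\omega^2\le2$. Then $p^2\le\|\theta\|^2/2$, and
$$-\langle G,\theta\rangle\ge(\|\theta\|^2-p^2)/\sqrt2-\omega p .$$
The right side is at least $0.28$ for $p\le0$, and at least $0.17$ for $0<p<1/4$. Hence $\|G\|\ge0.17/1.1>1/7$.

Suppose now that $\omega^2>2$, so $\|\rho\|^2>1/2$. Let $p_+=\max\{p,0\}$ and $z=\rho-p_+\theta$. Then $\|z\|\le1.3$, and
$$\langle y,z\rangle=\omega(\|\rho\|^2-p_+^2)\ge0.6,\qquad\langle\theta,z\rangle\le0.05,$$
$$\langle\theta-p\rho,z\rangle=p(1-\|\rho\|^2)-p_+(\|\theta\|^2-p^2)\le0 .$$
Hence $\|G\|\ge0.55/1.3>1/7$. ∎

### B.3 Proof of Theorem 3.2

Draw the $\theta_i$ independently from $\mathcal N(0,I_q/q)$. Let $\mathrm{lev}(v)=\max\{i:v\in U_i\}$. This is monotone along $\prec$, and it is at most $Q$ by Lemma 1.

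Consider an *ideal run* of the algorithm, with two changes. The noise vectors are not truncated, and node $v$ is answered using (B.2) with $\psi_l$ replaced by $0$ for all $l>\mathrm{lev}(v)$. If $i=\mathrm{lev}(v)$, this answer does not involve the random vectors of any later link. Since $\chi_i=1$ when $i\ge1$, it involves those of link $i$ only through

$$Y_{v,i}=\theta_i+\alpha_iX_{S,i}+\beta_iX'_{v,i},$$

where $S$ is the session of $v$.

Fix $v\in V\cup\{\top\}$ and $\mathrm{lev}(v)\le i\le Q$. Let $A=\{w\in U_i:w\prec v\}$. Since $v\notin U_{i+1}$, we have $I_{s_i}(A)<2/\epsilon$. In the ideal run, the points chosen at $v$ are determined by three things: the algorithm's randomness, the vectors of the other links, and $(Y_{w,i})_{w\in A}$. Condition on all of these.

The session averages of the $Y_{w,i}$ are sufficient for $\theta_i$. Their total precision, relative to that of the prior, is

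$$P=\sum_{S:\,S\cap A\neq\emptyset}\Big(\alpha_i^2+\frac{\beta_i^2}{|S\cap A|}\Big)^{-1}=\frac{\epsilon\, I_{s_i}(A)}{1024}<\frac1{512}.$$

So $\theta_i$ is conditionally Gaussian, with covariance at most $I_q/q$. Its conditional mean $\bar\theta$ has the unconditional law $\mathcal N\big(0,\frac P{1+P}I_q/q\big)$. For each point chosen at $v$, Gaussian tail bounds give
$$\|\bar\theta\|<1/16\qquad\text{and}\qquad\langle\theta_i-\bar\theta,\rho(y_i)\rangle<1/16,$$
except with probability $2e^{-cq}$. Together these imply $p_i<1/8$.

We have $Q\lesssim T\Lambda\lesssim N\Lambda$. Take $q=\lceil C\log(2nN)\rceil$. By a union bound, the following hold together with probability at least $1/2$:

- every $\theta_i$ has norm in $[0.9,1.1]$;
- no noise vector is truncated;
- every point chosen at every $v$ in the ideal run has $p_i<1/8$ for all $i\ge\mathrm{lev}(v)$.

On this event, the ideal and real sample functions agree in a neighborhood of each query. By induction along $\prec$, the two runs coincide. The output then has $p_Q<1/8$, and Lemma 3 applies.

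Averaging over $\theta$, some fixed choice with norms in $[0.9,1.1]$ gives
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\gamma^2/98\gtrsim\epsilon_{\mathcal G}/\Lambda^3 .$$
The dimension $(Q+1)q$ is as claimed, and Lemma 2 completes the proof. ∎

## C Proof of the Upper Bound

Smoothness gives $\|\nabla F(0)\|^2\le2\Delta L$, so we may assume $\epsilon<2\Delta L$. In this section, $T,J,\eta,B$ and $r_t$ are as in Section 3. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

Which nodes create records, and which record each node follows, depend only on the schedule and the priorities. They do not depend on the clients or the seeds.

**Lemma 4.** *Fix priorities for which a record of height $T$ exists. Then $\mathbb E\|\nabla F(\hat x)\|^2\le0.9\,\epsilon$.*

*Proof.* Consider one estimate $\hat d_t$ in the output record. Let $A$ be the set used to form it, and put $r=r_t$ and $I=I_r(A)\ge B$. If $\sigma_r=\zeta_r=0$, the estimate is exact almost surely, so assume otherwise.

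For $t\ge1$, let $u$ be the creator of the record that the nodes of $A$ follow. The query points are within distance $r$ of each other, and they depend only on the clients and seeds of ${\downarrow}u$. Every node of $A$ lies above $u$. By Definition 2, every session meeting $A$, other than that of $u$, lies entirely above $u$. Its client is therefore independent of the query points. For $t=0$, all clients are independent of the query point.

Split the error of each $d_w$ into a seed term and a client term. The seed terms have second moments at most $4\sigma_r^2$. The client terms of the independent sessions have second moments at most $4\zeta_r^2$. These terms, one for each node and one for each independent session, are centered and mutually orthogonal. With $k_S=|S\cap A|$, their weighted sum has second moment at most

$$\frac4{I^2}\sum_{S:\,k_S>0}\frac{k_S\sigma_r^2+k_S^2\zeta_r^2}{(k_S\zeta_r^2+\sigma_r^2)^2}=\frac4I .$$

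It remains to bound the client term of the session of $u$, which is present only if $\zeta_r^2<\epsilon$. If $\epsilon\le\zeta^2$, then $\zeta_r=\tau r$, and this term has norm at most $\zeta_r$. If the problem is uniformly heterogeneous, its norm is at most $\min\{2\zeta,\tau r\}\le2\zeta_r$. The total weight $a$ of the session satisfies $a\le1$ and $a\zeta_r^2\le1/I$. So its contribution has norm at most $2/\sqrt I$.

Thus $\hat d_t$ has $L^2$ error at most $4/\sqrt B=\sqrt\epsilon/(8(J+1))$. Each $\hat g_t$ is a sum of at most $J+1$ such estimates, whose targets telescope to $\nabla F(x_t)$. Hence $e_t=\|\hat g_t-\nabla F(x_t)\|$ satisfies $\|e_t\|_{L^2}\le\sqrt\epsilon/8$.

By smoothness,
$$F(x_{t+1})\le F(x_t)-\eta\|\hat g_t\|+\eta e_t+L\eta^2/2 .$$
Sum over $t<T$. The output index $\hat t$ lies in the half with the smallest estimates, so

$$\|\hat g_{\hat t}\|\le\frac2T\sum_t\|\hat g_t\|\le\frac{2\Delta}{\eta T}+L\eta+\frac2T\sum_te_t\le\frac{\sqrt\epsilon}2+\frac2T\sum_te_t .$$

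Also, $\mathbb Ee_{\hat t}^2\le\frac2T\sum_t\mathbb Ee_t^2$. Therefore
$$\|\nabla F(\hat x)\|_{L^2}\le\Big(\frac12+\frac{2+\sqrt2}8\Big)\sqrt\epsilon\le\sqrt{0.9\,\epsilon}.\qquad∎$$

**Lemma 5.** *A record of height $T$ exists with probability at least $1-1/(3N)$.*

*Proof.* Put $\epsilon_0=\epsilon/(1100\Lambda^3)$, so that $\epsilon_{\mathcal G}<\epsilon_0<\Delta L$. By (P3) and $T<64\Delta L/\epsilon$, there is an $\epsilon_0$-admissible chain $v_1\prec\dots\prec v_D$ with $D>17\Lambda^3T$. Since $D\le N$, we also have $J+1\le\Lambda$.

For $1\le t<T$, let $\ell_t=9(J+1)2^{\nu(t)}$. By (P1), whenever $i+\ell_t\le D$,

$$I_{r_t}\big((v_i,v_{i+\ell_t}]\big)\ge\min\Big\{\frac1{\epsilon_0},\frac{1296(J+1)^2}\epsilon\Big\}\ge B+\frac1\epsilon. \tag{C.1}$$

Draw the priorities in advance as independent variables $\pi_t(v)$, one for each height and node. Let $V_t$ be the set of nodes that create a record of height $t$. A node belongs to $V_{t+1}$ exactly when it knows a record of height $t$, has no predecessor in $V_{t+1}$, and passes the test in step 4. By induction, $V_t$ is determined by $\pi_1,\dots,\pi_{t-1}$.

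*A sufficient condition for progress.* Let $(u,v]$ be a diamond as in (C.1). Suppose that the highest-priority element of $V_t\cap{\downarrow}v$ lies in ${\downarrow}u$. Then $V_{t+1}$ meets ${\downarrow}v$.

If it did not, every node of $(u,v]$ would follow the record of that element. Step 3 removes information at most $1/\epsilon$. By (C.1), $v$ would then create a record of height $t+1$, a contradiction. In the same way, $I_\infty({\downarrow}v_1)\ge B$ shows that $V_1$ meets ${\downarrow}v_1$.

*The number of attempts.* Extend the chain by setting $v_i=v_D$ for $i>D$, and put $i_1=1$. Given $i_t$ with $t<T$, write $u_a=v_{i_t+a\ell_t}$. Let $Z_t$ be the first $a\ge1$ such that the highest-priority element of $V_t\cap{\downarrow}u_a$ lies in ${\downarrow}u_{a-1}$. If $V_t\cap{\downarrow}u_0$ is empty, put $Z_t=0$ instead. Set $i_{t+1}=i_t+Z_t\ell_t$.

If $i_T\le D$, induction with the condition above shows that $V_t$ meets ${\downarrow}v_{i_t}$ for every $t\le T$. It therefore suffices to bound the probability that $i_T>D$.

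Condition on $\pi_1,\dots,\pi_{t-1}$, which determine $V_t$ and $i_t$. List $V_t\cap{\downarrow}v_D$ in the order in which its elements enter ${\downarrow}u_0\subseteq{\downarrow}u_1\subseteq\cdots$, breaking ties in a fixed way. The first element is a left-to-right maximum of the priorities, and each failed attempt produces another. So $Z_t$ is at most the number of such maxima. The events that position $j$ is a maximum are independent, with probabilities $1/j$. Hence

$$\mathbb E\big[2^{Z_t}\mid\pi_1,\dots,\pi_{t-1}\big]\le\prod_{j=1}^N(1+1/j)=N+1\le2^\Lambda .$$

For $0\le j<J$, there are $n_j=T/2^{j+1}$ indices $1\le t<T$ with $\nu(t)=j$. By Markov's inequality, the sum of their $Z_t$ exceeds $3\Lambda n_j$ with probability at most $4^{-\Lambda n_j}$. These probabilities sum to at most $1/(4^\Lambda-1)\le1/(3N)$. Outside these events,

$$i_T\le1+\sum_{j<J}3\Lambda n_j\cdot9(J+1)2^j\le1+13.5\,\Lambda^3T\le D.\qquad∎$$

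*Proof of Theorem 3.1.* By Lemmas 4 and 5 and (P3),
$$\mathbb E\|\nabla F(\hat x)\|^2\le0.9\,\epsilon+\frac{2\Delta L}{3N}\le0.9\,\epsilon+\epsilon_{\mathcal G}\le\epsilon.\qquad∎$$

## D Proofs of the Corollaries

Throughout, write $s=\sigma/\sqrt\epsilon$, $\ z=\zeta/\sqrt\epsilon$, $\ \kappa=\tau/L\le2$ and $T=\lceil\Delta L/\epsilon\rceil$.

### D.1 Proof of Corollary 3.3

*Constructing a chain.* Let $\epsilon=CE$ with $C$ large. We may assume $\epsilon<\Delta L$, since otherwise $\epsilon_{\mathcal G}\le\epsilon$ trivially. Put $p=\lfloor KR/(2T)\rfloor\ge1$ and $\varrho=p/K$. Then $\varrho\ge R\epsilon/(8\Delta L)$. With $C'=C/8$, the terms of $E$ give

$$MR\ge C(z^2+s^2/K),\qquad\varrho\ge C'\min\Big\{\frac1{\sqrt K},\frac sK\Big\},\qquad\varrho\ge\frac{C's}{MK}.$$

They also give either $z^2\le1/C$ or $\varrho\ge C'\max\{\kappa,z\kappa/M\}$.

Concatenate one session from each of the last $\lceil R/2\rceil$ rounds, and select $T$ nodes spaced $p$ calls apart. The first $\lfloor R/2\rfloor\ge R/3$ rounds supply the initial information.

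A diamond of $\ell$ steps contains $\ell p$ consecutive calls of this concatenation. Let $I$ be its information at scale $\ell\sqrt\epsilon/L$. If $\ell\varrho\le3$, one session contains at least $\ell p/4$ of these calls, so
$$\frac1{\epsilon I}\le\min\{z,3\kappa/\varrho\}^2+\frac{4\min\{s,3/\varrho\}}{K\varrho}.$$
If $\ell\varrho>3$, the diamond contains at least $\ell\varrho-2\ge\ell\varrho/3$ complete rounds. Using $\min\{a,b\}^2\le ab$, we get
$$\frac1{\epsilon I}\le\min\Big\{z^2,\frac{3z\kappa}{M\varrho}\Big\}+\frac{3s}{MK\varrho}.$$
Both bounds are at most $1$ for large $C$. The chain is admissible, so $\epsilon_{\mathcal G}\le\epsilon$.

*Bounding any chain.* If $\epsilon_{\mathcal G}\ge\Delta L/2$, there is nothing to prove. Otherwise, let $\epsilon_{\mathcal G}<\epsilon\le\Delta L/2$ and take an admissible chain with $T\ge2$ nodes. We show that every term of $E$ is $O(\epsilon)$.

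The depth of the graph gives $T\le KR$. The initial condition and (P4) give $s^2\le MKR$ and $z^2\le MR$. We also have $Ts\le8MKR$: this follows from (P4) if $s\le T-1$, and from $T\le2s$ otherwise. These four inequalities bound the four terms of $E$ outside the minima.

Next, if $T<2R$, then both $\Delta L/(\sqrt KR)$ and $\Delta\tau/R$ are $O(\epsilon)$. If $T\ge2R$, some session contains $\ell\ge T/(2R)$ consecutive steps of the chain, together with their diamond. Then (P4) gives
$$\ell\min\{\ell,s\}\le4K,\qquad\min\{z,\kappa\ell\}\le1 .$$
The first inequality bounds the first minimum in $E$. The second bounds $\Delta\tau/R$ when $z\ge2$.

If $z<2$ or $\tau=0$, the last minimum in $E$ is at most $4\epsilon$. In the remaining case, we must show that $Tz\kappa\lesssim MR$. Let $b=\lceil z/\kappa\rceil\le2z/\kappa$. If $b\ge T$, then $Tz\kappa\le2z^2\le2MR$.

Otherwise, cut the chain into at least $T/(4b)$ blocks of $b$ steps. The diamond of each block meets at least $z^2$ sessions. By Definition 2, at most one of them meets an earlier diamond. Hence $MR\ge\frac T{4b}(z^2-1)\ge Tz\kappa/16$. ∎

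### D.2 Proof of Corollary 3.4

Let $b_\ell=\min\{s,\bar L\ell/L\}^2\ge1$. A chain is admissible exactly when $|{\downarrow}v_1|\ge s^2$ and each diamond of $\ell$ steps has at least $b_\ell$ nodes.

*Constructing a chain.* Let $m$ attain the minimum in $\vartheta$. Since $t_m(1)\le\vartheta$, some worker $m^*$ has $\lambda(m,m^*)\le\vartheta$ and $h_{m^*}\le\vartheta$. Select $2T$ calls of $m^*$, spaced between $7\vartheta$ and $8\vartheta$ apart.

Consider a diamond of $\ell$ steps and a worker $m'$ with $\lambda(m,m')\le\ell\vartheta$. At least $6\ell\vartheta$ time passes between the end of the first call and the start of the last. The round trip from $m^*$ to $m'$ takes at most $4\ell\vartheta$. So $m'$ has a window of length $2\ell\vartheta$, which contains at least $\lfloor\ell\vartheta/h_{m'}\rfloor$ complete calls. The diamond therefore has at least $\mathrm{vol}_m(\ell\vartheta)\ge b_\ell$ nodes.

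Since $b_T=s^2$, the last $T$ selected calls form an admissible chain. Hence $H(\epsilon)\le16T\vartheta$.

*Bounding any chain.* Take an admissible chain with finishing times $f_1<\dots<f_T\le H$. Let $i$ maximize $f_i-2iH/T$. Comparison with the index $1$ gives $i\le T/2+1$. Comparison with later indices gives
$$f_{i+\ell}-f_i\le2\ell H/T\qquad\text{for all }\ell\le T/2-1 .$$

Let $m$ be the worker of $v_i$. The diamond $(v_i,v_{i+\ell}]$ has at most $\mathrm{vol}_m(2\ell H/T)$ nodes, so $t_m(b_\ell)/\ell\le2H/T$. This covers every $\ell\le\lceil s\rceil$, because $1\le s\le T/6$. For larger $\ell$, the value $b_\ell$ is constant and the ratio decreases. Hence $H(\epsilon)\ge T\vartheta/2$.

*Connected networks.* For $1\le b\le K$, we have $t_m(b)=\lceil b\rceil/K$. A ball of radius $t\ge1$ contains between $\min\{M,t\}$ and $M$ workers. So for $b>K$,
$$\frac b{MK}\le t_m(b)\le\sqrt{\frac{2b}K}+\frac{2b}{MK}.$$
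With $b_\ell=\min\{s,\ell\}^2$, these bounds give
$$\vartheta\lesssim\min\Big\{\frac sK,\frac1{\sqrt K}\Big\}+\frac s{MK}.$$
The choices $\ell=\lfloor\min\{s,\sqrt K\}\rfloor$ and $\ell=\lceil s\rceil$ give the matching lower bound. ∎
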